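# A sharp threshold for the inverse Ising problem at large magnetizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the two-spin resummation of Sessak and Monasson can be trusted on strongly magnetized data. Let $K_{ij}=c_{ij}/[(1-m_i^2)(1-m_j^2)]$ for $i\ne j$. Let $m=\min_i|m_i|$ tend to 1, with all $1-|m_i|$ comparable, and suppose that $\|K\|\le s\tanh^{-1}m$ for a fixed $s$. For any number $N$ of spins, the entropy removed by the correlations is at least $1-(1-1/s)_+^2-o(1)$ times its two-spin approximation. This constant is optimal for every $s$. If the two-spin couplings are bounded below, the approximation is asymptotically exact for all such data if and only if $s\le1$. The threshold is also computational. For bounded two-spin couplings and $N$ of order $\tanh^{-1}m$, the two-spin formula has exponentially small error when $s<1$. When $s>1$, finding the couplings within $N^{-a}$ is NP-hard for every $a>0$.

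## 1 Introduction

In many uses of the Ising model, the magnetizations $m_i$ and connected correlations $c_{ij}$ are measured, and the couplings $J^*_{ij}$ are unknown [1, 2, 3]. Neural recordings are a standard example. A cell is silent in most time bins, so each spin takes its minority value with a small probability, of order $\rho$.

Sessak and Monasson [1] expanded the entropy and the couplings in diagrams with links $K_{ij}=c_{ij}/(L_iL_j)$, where $L_i=1-m_i^2$. They summed the two-spin diagrams and the loops in closed form. Since each further spin in a diagram brings a factor $L_k$, they recommended the method for strongly magnetized data. This power counting suggests that the two-spin diagrams suffice when $N\rho\ll1$, the perturbative regime of Roudi, Nirenberg and Latham [4]. A necessary condition for convergence noted in [1] is that the largest eigenvalue $\Lambda$ of the matrix $K_{ij}\sqrt{L_iL_j}$ be below 1.

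Our aim is to locate the actual limit of the method. As $m=\min_i|m_i|\to1$ with comparable $1-|m_i|$, it is
$$\|K\|=\tanh^{-1}m .$$
Below this value, and with two-spin couplings bounded below, the two-spin diagrams give the entropy reduction with vanishing relative error, however large $N\rho$ may be. Above it they can fail with only $N=O(\ln(1/\rho))$ spins, although $N\rho$ and $\Lambda$ both tend to zero. We find the worst possible entropy error at every distance from the threshold. We also show that neither larger diagrams, up to a size proportional to $\ln(1/\rho)$, nor any polynomial-time method (unless P = NP) can restore accurate couplings on all data above it.

The mechanism of failure is known for homogeneous populations, where the inferred model develops a rare, highly active phase [6, 7]. For that case the threshold agrees with the mean-field susceptibility bound of Di Carlo et al. [8] and with the constant in the Kearns–Saul inequality [9]. Our main result is that, asymptotically, no pattern of correlations on any number of spins does worse for the entropy than the homogeneous one.

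Earlier rigorous methods do not reach this regime.

- Low-density expansions and realizability theorems [10, 11, 12] require control of $\sum_j|K_{ij}|$, which here may grow like $\sqrt N$.
- Spectral conditions for the direct problem [13, 14, 15] require couplings of spectral width below 1. At our threshold the width can diverge.
- General mean-field bounds [16] have additive errors much larger than the entropy reduction studied here.

Hardness of inference from moments was proved in [17, 18]. We show that it begins at the same spectral threshold.

Section 2 fixes the notation and states three facts on which the argument rests. Section 3 treats an arbitrary number of spins and checks optimality on the Curie–Weiss model. Section 4 deals with individual couplings, larger diagrams and computational hardness. The three facts are proved in the Appendices.

## 2 Procedure for bounding the entropy

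Reversing spins does not change the spectrum of $K$, so we take all $m_i<0$. Put $n_i=(1+\sigma_i)/2\in\{0,1\}$ and write the data as
$$\langle n_i\rangle=\rho_i,\qquad \langle n_in_j\rangle=\rho_i\rho_j\,g_{ij},\qquad f_{ij}=g_{ij}-1=4(1-\rho_i)(1-\rho_j)K_{ij}.$$
The matrices $K$ and $f$ have zero diagonal. Let
$$\rho=\max_i\rho_i=\frac{1-m}2,\qquad \ell=\ln\frac1\rho .$$
**Throughout we assume $\rho_i\ge\rho/A$ for a fixed $A$.**

All limits are taken as $\rho\to0$ and are uniform in $N$ and in the data. Constants may depend on parameters declared fixed, and $\tilde O$ hides fixed powers of $\ell$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a matrix $W$, $|W_i|$ is the Euclidean norm of row $i$, and $W(U)=\sum_{i<j;\ i,j\in U}W_{ij}$.

The spectral condition of interest, for fixed $s>0$, is
$$\|K\|\le s\tanh^{-1}m. \tag{1}$$
It implies $\|f\|\le2s\ell$, and the two bounds are equivalent up to a factor $1+o(1)$.

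Let $P$ be the law of independent spins with means $\rho_i$. Let $I$ be the minimum of the relative entropy $D(\nu\|P)$ over all laws $\nu$ that reproduce the data. Thus $I$ is the entropy of $P$ minus the entropy $S$ of [1]. It is convex in the moments $\langle n_in_j\rangle$, with gradient $4J^*_{ij}$.

Keeping only the two-spin diagrams replaces $I$ by the sum $I_2$ of the mutual informations of all pairs. The gradient of $I_2$ is $4J^{(2)}_{ij}$, where $J^{(2)}$ is the two-spin coupling of [1, Section 3.3]. Set $\Phi(x)=(1+x)\ln(1+x)-x$, so that $x^2/(2+|x|)\le\Phi(x)\le x^2$. For $\|f\|=\tilde O(1)$, summing over the four states of each pair gives
$$I_2=(1+o(1))\sum_{i<j}\rho_i\rho_j\Phi(f_{ij}),\qquad 4J^{(2)}_{ij}=\ln g_{ij}+O(\rho|f_{ij}|). \tag{2}$$
The loop sum of [1] is $K(\mathrm{Id}+LK)^{-1}$ with $L=\mathrm{diag}(L_i)$. It equals $K+\tilde O(\rho)$ in operator norm, so loops give negligible corrections here.

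We use the following three facts.

**A.** *Fix $0<\varepsilon<1$. Let $W$ be symmetric with zero diagonal, $|W_{ij}|\le\ell^{1/8}$ and $\|W\|=\tilde O(1)$. Suppose that $W(U)\le(1-\varepsilon)\ell|U|$ for every set $U$ of spins. Then every law $\nu$ satisfies*
$$\Big\langle\sum_{i<j}W_{ij}(n_i-\rho_i)(n_j-\rho_j)\Big\rangle_\nu\le(1+o(1))\big[D(\nu\|P)+V\big], \tag{3}$$
*where $V=\sum_{i<j}\rho_i\rho_j(e^{W_{ij}}-1-W_{ij})$.* See Appendix A.

**B.** *Fix $0<\gamma\le1$. If $\|f\|=\tilde O(1)$ and all $g_{ij}\ge\gamma$, then for small $\rho$ the data come from an Ising model with finite couplings, and $I\le(1+o(1))I_2$.* See Appendix B.

**C.** *Fix $\kappa\ge1$. Suppose that $N\ge2$ and $|\ln g_{ij}|\le\kappa$, and define*
$$B=\max_{U\ne\emptyset}\frac1{|U|}\sum_{i<j;\ i,j\in U}\ln g_{ij}.$$

1. *There is $C_0=C_0(\kappa)$ such that, if $B\le\ell-C_0\ln N$, the couplings exist and $4J^*_{ij}=\ln g_{ij}+O(N\rho)$.*
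2. *If finite couplings exist and $N\rho e^\kappa\le\frac12$, then $4J^*(U)\le(\ell+\ln2A)|U|$ for every $U$.*

See Appendix C. The number $B$ is the stability constant, in Ruelle's sense [10], of the interaction $\ln g$.

## 3 General results for an arbitrary number of spins

### 3.1 Sharp bounds on the entropy

Define
$$r(s)=1-(1-1/s)_+^2=\begin{cases}1,&s\le1,\\ 2/s-1/s^2,&s\ge1.\end{cases}$$

**Theorem 1.** *Fix $s>0$ and assume (1).*

*(a) All data that come from a probability law satisfy $I\ge(r(s)-o(1))\,I_2$.*

*(b) If all $g_{ij}\ge\gamma$ for a fixed $\gamma>0$, then for small $\rho$ the couplings exist, and $I\le(1+o(1))\,I_2$.*

*(c) For every $s>1$ there are data satisfying (1), with all $g_{ij}\to1$, for which $I/I_2\to r(s)$.*

Part (b) is Fact B, and part (c) is proved in Section 3.2.

For (a), fix $0<\varepsilon\le\frac12$ and put $\theta=(1-\varepsilon)\min(1,1/s)$. We apply Fact A to
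$$W_{ij}=\begin{cases}\ln(1+\theta f_{ij}),&f_{ij}\ge0,\\ \max(\theta\ln g_{ij},\,-1/\varepsilon),&f_{ij}<0.\end{cases}$$
Since $W_{ij}\le\theta f_{ij}$, we have
$$W(U)\le\tfrac12\theta\|f\||U|\le(1-\varepsilon)\ell|U|.$$
Also $|W_{ij}-\theta f_{ij}|\le Cf_{ij}^2$, and $\sum_jf_{ij}^2\le\|f\|^2$. Hence $\|W\|\le\|f\|+C\|f\|^2=\tilde O(1)$. Finally $|W_{ij}|=O(\ln\ell)$, so Fact A applies.

The left side of (3) is $\sum_{i<j}\rho_i\rho_jW_{ij}f_{ij}$. It is $O(I_2)$ because $0\le W_{ij}f_{ij}\le C\Phi(f_{ij})$. Therefore
$$I\ge\sum_{i<j}\rho_i\rho_j\big(g_{ij}W_{ij}-e^{W_{ij}}+1\big)-o(I_2). \tag{4}$$
Dropping indices, we compare each bracket with $\Phi(f)$.

- If $f\ge0$, the bracket falls short of $\Phi(f)$ by
$$\int_{\theta f}^f\frac{f-x}{1+x}\,dx\le(1-\theta)^2\int_0^f\frac{f-y}{1+y}\,dy=(1-\theta)^2\Phi(f).$$
Here we substituted $x=\theta f+(1-\theta)y\ge y$.
- If $f<0$ and $W=\theta\ln g$, put $x=-\ln g$. The shortfall is $g[e^{(1-\theta)x}-1-(1-\theta)x]$. By the power series, this is at most $(1-\theta)^2g(e^x-1-x)=(1-\theta)^2\Phi(f)$.
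- If $W=-1/\varepsilon$, then $g\le e^{-1/\varepsilon}$. The bracket is at least $1-(1+1/\varepsilon)e^{-1/\varepsilon}\ge1-\varepsilon$, while $\Phi(f)\le1$.

By (2) and (4), $I\ge[1-(1-\theta)^2-\varepsilon-o(1)]I_2$. As $\varepsilon$ is arbitrary, (a) follows. ∎

The proof uses the sharp bound only for the largest eigenvalue of $K$. The negative eigenvalues may be as large as any fixed power of $\ell$.

### 3.2 Check on the Curie–Weiss model

Let $s>1$, $N=\lceil\ell^2\rceil$, $\rho_i=\rho$ and $K_{ij}=s\tanh^{-1}m/(N-1)$. All $f_{ij}$ then have the same value $f=(2s+o(1))\ell/N$, and
$$I_2=(1+o(1))\,\rho^2N^2f^2/4.$$

We reproduce these data by a mixture. With probability $w=(1-1/s)f\rho^2$, set every $n_i$ to 1. The other component must have density and normalized correlation
$$\rho'=\frac{\rho-w}{1-w}=\rho\,(1+O(\rho f)),\qquad f'=f/s+O(\rho f).$$
By Fact B it can be chosen with relative entropy at most $(s^{-2}+o(1))I_2$ with respect to independent spins of density $\rho'$. Changing the reference density to $\rho$ adds $O(N\rho^3f^2)=o(I_2)$.

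The fully occupied state contributes
$$wN\ell=\Big[\frac2s\Big(1-\frac1s\Big)+o(1)\Big]I_2 .$$
Convexity of the relative entropy now gives $I\le(2/s-1/s^2+o(1))I_2$. Together with (a), this proves Theorem 1(c). Adding uncorrelated spins gives examples of every larger size. ∎

The couplings fail as well. They are all equal by symmetry, so Fact C2 gives
$$J^*_{ij}\le\frac{\ell+\ln2}{2(N-1)}=\Big(\frac1s+o(1)\Big)J^{(2)}_{ij}. \tag{5}$$

### 3.3 Consequences for the couplings

For arbitrary $N$, the entropy bounds control weighted sums of the errors on the couplings.

**Theorem 2.** *Assume (1) with $s\le1$, and $g_{ij}\ge\gamma$ for a fixed $\gamma>0$. Uniformly over symmetric matrices $\Delta$ with zero diagonal, $|\Delta_{ij}|\le1$, $\|\Delta\|\le\ell$ and $\|\Delta\|_F\le\|K\|_F$,*
$$\sum_{i<j}\big(J^*_{ij}-J^{(2)}_{ij}\big)\Delta_{ij}=o(\|K\|_F^2).$$
*The conclusion is false for every $s>1$.*

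To see this, add $t\rho^2\Delta_{ij}$ to $\langle n_in_j\rangle$, with $t>0$ small and fixed. Denote the new quantities by primes. The new data satisfy Fact B with $\gamma/2$. By convexity,
$$I'\ge I+4t\rho^2\sum_{i<j}J^*_{ij}\Delta_{ij}.$$
The second derivative of a pair's mutual information with respect to $\langle n_in_j\rangle$ is the sum of the inverses of its four probabilities, which is $O(\rho^{-2})$. Hence
$$I_2'\le I_2+4t\rho^2\sum_{i<j}J^{(2)}_{ij}\Delta_{ij}+Ct^2\rho^2\|K\|_F^2 .$$
Both $I_2$ and $I_2'$ are $O(\rho^2\|K\|_F^2)$. We also have $I\ge(1-o(1))I_2$ and $I'\le(1+o(1))I_2'$. The sum in the theorem is therefore at most $(Ct+o(1)/t)\|K\|_F^2$. Let $t\to0$ after $\rho\to0$, and repeat with $-\Delta$.

For $s>1$, take the data of Section 3.2 with $\Delta=K/s$ and use (5). ∎

## 4 Further results for bounded two-spin couplings

In this section $|\ln g_{ij}|\le\kappa$ for a fixed $\kappa$.

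### 4.1 Accuracy of individual couplings

Since $\ln g_{ij}\le f_{ij}$, condition (1) gives $B\le s\ell$. Fact C1 and (2) then yield the following.

**Theorem 3.** *If (1) holds with $s<1$ and $N\le\rho^{-(1-s)/C_0}$, then $J^*_{ij}=J^{(2)}_{ij}+O(N\rho)$ for every pair.*

This is the error predicted by the power counting of [1, Appendix C]. It is exponentially small in $N$ when $N=O(\ell)$.

### 4.2 Resummation of diagrams with more spins

Let $J^*_{ij}(U)$ be the exact coupling for the data restricted to $U$. By inclusion–exclusion [5], the sum of all diagrams with at most $k$ spins is
$$J^{(k)}_{ij}=\sum_{U\ni i,j;\ |U|\le k}\ \ \sum_{\{i,j\}\subseteq U'\subseteq U}(-1)^{|U\setminus U'|}J^*_{ij}(U'). \tag{6}$$

**Theorem 4.** *For every $s>1$ there is $c>0$ with the following property. For all small $\rho$ there are Ising data on $N=O(\ell)$ spins, satisfying (1), such that*
$$J^{(k)}_{ij}-J^*_{ij}\ge c\qquad\text{for all pairs and all }2\le k\le c\ell.$$

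Choose constants $g>1$ and $s'>1$ with $s'(g-1)/\ln g<s$. Take $\rho_i=\rho$, $g_{ij}=g$ and $N=\lceil2s'\ell/\ln g\rceil$. Then (1) holds for small $\rho$, and the couplings exist by Fact B. Symmetry and Fact C2 give $4J^*_{ij}\le(\ln g)/s'+o(1)$.

For small $c$, every subsystem with at most $c\ell$ spins has $B\le\ell/2$. By Fact C1 its couplings are $\frac14\ln g+O(\ell\rho)$. The number of terms in (6) is at most $(2eN/k)^k$, which is at most $\rho^{-1/2}$ if $c$ is small enough. The constant $\frac14\ln g$ cancels in every inner sum except the one for $U=\{i,j\}$. Thus $4J^{(k)}_{ij}=\ln g+O(\ell\rho^{1/2})$, which proves the claim. ∎

Adding the loops does not help. In every subsystem the loop sum is $K_{ij}+\tilde O(\rho)$, so by the same count the loops missing from (6) contribute $\tilde O(\rho^{1/2})$.

### 4.3 Application to the complexity of inference

**Theorem 5.** *Fix $s>1$ and $a>0$. It is NP-hard to compute all $J^*_{ij}$ within $N^{-a}$ from exact rational data satisfying (1). This holds even for data with equal magnetizations, $|\ln g_{ij}|\le1$ and $N=\Theta(\ell)$ that are guaranteed to have finite couplings.*

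We reduce from deciding whether a graph on $v$ vertices has independence number $\alpha\ge q$, where $1\le q\le v$. We may assume that $v$ is large. Fix $0<\tau\le\frac12$ with $e^\tau$ rational, and an integer $M\ge1$, such that
$$\frac{e^{2\tau}-1}{2\tau}\cdot\frac{M+1}M<s. \tag{7}$$

Use a block of $b$ spins for each vertex and a base of $k=Mvb$ further spins, so $N=(M+1)vb$. Take $b$ to be a fixed power of $v$, large enough that $v^2=o(N^{\min(a,1/2)})$. Define
$$\frac{\ln g_{ij}}\tau=\begin{cases}2&\text{inside the base or inside a block},\\ 1&\text{between the base and a block},\\ -2&\text{between blocks of adjacent vertices},\\ 0&\text{otherwise}.\end{cases}$$

We first show that
$$B=\tau\,(k-1+\beta_\alpha),\qquad\text{where }\ \beta_\alpha=\frac{b^2\alpha}{k+b\alpha}. \tag{8}$$
Let $U$ contain $y$ base spins and $x_u$ spins of block $u$, and put $X=\sum_ux_u$. Then
$$\frac{(\ln g)(U)}\tau-(k-1+\beta_\alpha)|U|=(y-k-\beta_\alpha)(y+X)+\sum_ux_u^2-2\sum_{\text{edges }uu'}x_ux_{u'} .$$
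This is convex in each variable, so its maximum occurs at $y\in\{0,k\}$ and $x_u\in\{0,b\}$.

For $y=0$ it is nonpositive, since $\sum x_u^2\le bX\le kX$. For $y=k$, with $p$ full blocks spanning $e$ edges, it equals
$$-\beta_\alpha k+(b^2-\beta_\alpha b)\,p-2b^2e.$$
Removing an endpoint of an edge increases this expression, and $\beta_\alpha\le b$. Its maximum is therefore at $p=\alpha$, $e=0$, where it vanishes. This proves (8).

Next, $\beta_q-\beta_{q-1}\ge b^2k/N^2=\Omega(N/v^2)$. Let $\ell/\tau$ be the integer nearest to $k-1+(\beta_q+\beta_{q-1})/2$, and set all $\rho_i=e^{-\ell}$. The data are rational and have polynomial bit size. Moreover $\|f\|\le(e^{2\tau}-1)N$ and $\ell\ge\tau(k-2)$, so (7) gives (1). The couplings are finite by Fact B.

There are now two cases.

- If $\alpha<q$, then $B\le\ell-\Omega(N/v^2)$. By Fact C1, every $J^*_{ij}$ is exponentially close to $\frac14\ln g_{ij}$.
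- If $\alpha\ge q$, then $B\ge\ell+\Omega(N/v^2)$. Apply Fact C2 to a set $U$ attaining $B$. It has at most $N|U|/2$ pairs, so one of them satisfies $\ln g_{ij}-4J^*_{ij}=\Omega(v^{-2})$.

Since $N^{-a}=o(v^{-2})$, couplings known within $N^{-a}$ distinguish the two cases. ∎

## 5 Perspectives

At strong magnetization, the accuracy of the two-spin approximation depends on whether a group of spins can gain more coupling energy than the cost $\ell$ per spin of flipping together. Diagrams on few spins cannot detect this instability. In terms of the measured correlations, the largest operator-norm ball that excludes it has radius asymptotic to $\tanh^{-1}m$.

Three questions are left open. For arbitrary $N$ we control the couplings only in the averaged sense of Theorem 2, and an entrywise bound would be desirable. Our hard instances have $\rho$ exponentially small in $N$, and we do not know the computational threshold at fixed $\rho$. Finally, at fixed $m$ the loops are no longer negligible, and our argument does not give the exact worst-case threshold there.

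## Appendix A. Details of the lower bound

We prove Fact A by building predictors that read the spins in order. They are told a small sample of the strongly interacting spins, from which they locate most of the others. This combines Maurey's sampling argument [21] with the fingerprint idea of Kleitman and Winston [22].

Write $\xi_i=n_i-\rho_i$, $D=D(\nu\|P)$ and $H=\sum_{i<j}W_{ij}\xi_i\xi_j$. The symbol $\mathbb E$ averages over $\nu$ and any auxiliary randomness. Since $e^x-1-x\ge x^2/(2+|x|)$,
$$\rho^2\|W\|_F^2\le\tilde O(1)\,V. \tag{9}$$

### A.1 Ordering the spins

We use the paving theorem of Marcus, Spielman and Srivastava [19, Theorem 6.1]. For a symmetric matrix $W$ with zero diagonal and $0<\eta\le1$, it gives a partition of the indices into $O(\eta^{-4})$ parts whose diagonal blocks have norm at most $\eta\|W\|$. In our case $\tilde O(1)$ parts suffice to make these norms at most 1.

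Split each part further by assigning its spins independent uniform labels from $R=\lceil\ell\rceil$ values. Set $W_{ij}$ to zero inside each resulting class. Multiply the other entries inside each original part by $(1-1/R)^{-1}$.

The resulting matrix $W'$ has mean $W$. It always satisfies $\|W'-W\|\le2$, so $W'(U)\le W(U)+|U|$. Its value of $V$ is at most $(1+o(1))V$. The left side of (3) is linear in $W$, so it suffices to prove (3) for each $W'$, with $\varepsilon$ halved.

We may thus assume that $W$ vanishes inside each of $\tilde O(1)$ ordered classes. Put $T_{ij}=W_{ij}$ if the class of $j$ precedes that of $i$, and $T_{ij}=0$ otherwise. As a sum of $\tilde O(1)$ rectangular blocks of $W$, this matrix has $\|T\|=\tilde O(1)$. With $\phi=T\xi$,
$$H=\sum_j\phi_j\xi_j .$$

### A.2 Prediction with side information

Let
$$\psi_j(t)=\ln\mathbb E_Pe^{t\xi_j}\le\rho_j(e^t-1-t).$$
Let $Y$ be a random set, with any joint law with $n$, and let $q$ be a fixed probability law on sets. Suppose that $t_j$ depends only on $Y$ and on the classes preceding that of $j$. Then
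$$\mathbb E\sum_jt_j\xi_j\le D+\mathbb E\ln\frac1{q(Y)}+\mathbb E\sum_j\psi_j(t_j). \tag{10}$$
Indeed, $Q(n,Y)=q(Y)P(n)\exp\sum_j[t_j\xi_j-\psi_j(t_j)]$ is a probability law. It is bounded by its marginal $Q(n)$, and $\mathbb E\ln[Q(n)/\nu(n)]\le0$.

### A.3 The core and its samples

Given $n$, define a set $F$ by going through the classes from last to first:
$$j\in F\iff n_j=1\ \text{ and }\ \max(|\phi_j|,|u_j|)>\sqrt\ell,\qquad u_j=\sum_{i\in F}T_{ij}.$$
This is well defined, because $u_j$ involves only later classes. We have
$$\sum_{j\in F}u_j=W(F)\le(1-\varepsilon)\ell|F|,\qquad |u|^2\le\|T\|^2|F|. \tag{11}$$

Let $r_i=\min(1,|W_i|)$, which is positive on $F$. For $0<\delta\le1$, form $Y$ by keeping each $i\in F$ independently with probability $\delta r_i$. Define
$$\hat u_j=\sum_{i\in Y}\frac{T_{ij}}{\delta r_i}.$$
This vector is a function of $Y$ alone. Given $n$, its mean is $u$, and
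$$\mathbb E\big[|\hat u-u|^2\mid n\big]\le\sum_{i\in F}|W_i|^2\Big(\frac1{\delta r_i}-1\Big)\le\begin{cases}|F|&\text{if }\delta=1,\\ \tilde O(1)|F|/\delta&\text{in general}.\end{cases} \tag{12}$$

For $q$, take the law that includes each spin independently with probability $\rho^3r_i^2$. Using $2r\ln(1/r)\le1$ and (9),
$$\mathbb E\ln\frac1{q(Y)}\le\delta(3\ell+1)\,\mathbb E|F|+2\rho^3\|W\|_F^2\le4\delta\ell\,\mathbb E|F|+o(V). \tag{13}$$

### A.4 Gain on the core

Take $\delta=\ell^{-1/8}$ and $b=(1-\varepsilon/2)\ell$. Define
$$Z=\{j:\ |\phi_j|>\sqrt\ell\ \text{ or }\ |\hat u_j|>1\},\qquad t_j=\begin{cases}b,&j\in Z,\\ \phi_j,&j\notin Z.\end{cases}$$
These $t_j$ are admissible in (10).

Given $n$, each $j\in F$ belongs to $Z$ with probability $1-o(1)$. To check this, we may suppose $|u_j|>\sqrt\ell$. The variable $\hat u_j$ has mean $u_j$ and is a sum of independent terms bounded by $\ell^{1/4}$. If its standard deviation is at most $\ell^{3/8}$, Chebyshev's inequality gives $\Pr(|\hat u_j|\le1\mid n)=O(\ell^{-1/4})$. Otherwise the Berry–Esseen theorem bounds this probability by $O(\ell^{-1/8})$.

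We now bound $H-\sum_j[t_j\xi_j-\psi_j(t_j)]$ site by site. A site $j\notin Z$ contributes $\psi_j(\phi_j)$. A site $j\in Z$ contributes
$$(\phi_j-b)\xi_j+\psi_j(b)\le n_j(\phi_j-b)+\rho^{\varepsilon/2}+\rho|\phi_j|. \tag{14}$$
We have $|\phi_j|\le\sqrt\ell<b$ on the occupied sites of $Z\setminus F$, and also on $F\setminus Z$. Hence
$$\sum_{j\in Z}n_j(\phi_j-b)\le\sum_{j\in F}\phi_j+\sqrt\ell\,|F|-b\,|F\cap Z|.$$

To collect the other terms, define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(x)=e^{\min(x,\sqrt\ell)}$. Thus $\chi(x)\le e^x-1-x$, with equality for $x\le\sqrt\ell$. Put
$$\Psi(n)=\sum_j\Big[\rho_j\chi(\phi_j)+\rho^{\varepsilon/2}\big(|\phi_j|-\tfrac12\sqrt\ell\big)_+^2\Big].$$
This covers the sites outside $Z$. It also covers the last two terms of (14) when $|\phi_j|>\sqrt\ell$. At the remaining sites of $Z$, those two terms are at most $2\rho^{\varepsilon/2}\hat u_j^2$. By (11) and (12), their total has mean $o(1)\mathbb E|F|$.

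Combining these bounds with (10) and (13) gives
$$\mathbb EH\le D+\mathbb E\Psi+o(V)+\mathbb E\sum_{j\in F}\phi_j-\Big(1-\frac\varepsilon2-o(1)\Big)\ell\,\mathbb E|F|. \tag{15}$$

### A.5 The dilute part

We show that
$$\mathbb E\Psi\le(1+o(1))V+o(D). \tag{16}$$
Each summand of $\Psi$ is a nonnegative convex function of $\phi_j$ whose derivative is $3\rho^{\varepsilon/2}$-Lipschitz. The square of that derivative is therefore at most $6\rho^{\varepsilon/2}$ times the summand. Since $\Psi$ is convex in $n$,
$$\sum_i\big(\Psi-\min_{n_i}\Psi\big)^2\le|\nabla\Psi|^2\le\eta\Psi,\qquad \eta=6\rho^{\varepsilon/2}(1+\|T\|^2)=o(1).$$
For a nonnegative function of independent variables with this property, [20, Theorem 6.19] gives
$$\ln\mathbb E_Pe^{t\Psi}\le\frac{t\,\mathbb E_P\Psi}{1-\eta t/2}\qquad(0<t<2/\eta).$$
Use this in the entropy inequality $t\,\mathbb E\Psi\le D+\ln\mathbb E_Pe^{t\Psi}$, with $t=\eta^{-1/2}$. We obtain $\mathbb E\Psi\le o(D)+(1+o(1))\mathbb E_P\Psi$.

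It remains to estimate $\mathbb E_P\Psi$. By independence,
$$\mathbb E_P\chi(\phi_j)\le\exp\Big[\sum_k\rho_k(e^{T_{jk}}-1-T_{jk})\Big]-1.$$
The exponent is $o(1)$, so the first terms of $\Psi$ contribute at most $(1+o(1))V$.

For the second terms take $t=\ell^{3/4}$ and use
$$\big(|x|-\tfrac12\sqrt\ell\big)_+^2\le4e^{-t\sqrt\ell/2}(\cosh tx-1).$$
Here $\mathbb E_P\cosh t\phi_j\le\exp(\rho t^2e^{\ell^{7/8}}|T_j|^2)\le1+|T_j|^2$. The second terms thus contribute at most $4e^{-\ell^{5/4}/2}\|W\|_F^2$, which is $o(V)$ by (9). This proves (16).

### A.6 Energy of the core

Let $n'=n-\mathbf 1_F$. By the definition of $u$,
$$\sum_{j\in F}\phi_j=\sum_ju_j\xi_j=W(F)+\sum_ju_j(n_j'-\rho_j).$$
Draw a new sample $Y$, this time with $\delta=1$. Replacing $u$ by $\hat u$ in the last sum does not change its mean. Let $v_j$ be $\hat u_j$ clipped to $[-2\sqrt\ell,2\sqrt\ell]$. Then
$$\sum_j\hat u_j(n'_j-\rho_j)=\sum_jv_j\xi_j-\sum_{j\in F}v_j+\sum_j(\hat u_j-v_j)(n'_j-\rho_j).$$

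If $n_j'=1$, then $|u_j|\le\sqrt\ell$, so $|\hat u_j-v_j|\le(\hat u_j-u_j)^2$. At every site $|\hat u_j-v_j|\le\hat u_j^2$. By (11) and (12), the last two sums have mean $O(\sqrt\ell)\,\mathbb E|F|$.

For the first sum, apply (10) with $t_j=\frac14\sqrt\ell\,v_j$. Since $|t_j|\le\ell/2$, we have $\psi_j(t_j)\le\rho^{1/2}\ell\,\hat u_j^2$. With (13), this gives
$$\mathbb E\sum_jv_j\xi_j\le O(\ell^{-1/2})\big(D+V+\ell\,\mathbb E|F|\big).$$
Using the bound on $W(F)$ in (11), we conclude that
$$\mathbb E\sum_{j\in F}\phi_j\le(1-\varepsilon+o(1))\,\ell\,\mathbb E|F|+o(D+V). \tag{17}$$

Insert (16) and (17) into (15). The coefficient of $\ell\,\mathbb E|F|$ is $-\varepsilon/2+o(1)<0$, and (3) follows. ∎

## Appendix B. Construction of a law with prescribed correlations

Let $\Theta=\max(\ell,\|f\|)$ and $R=\lceil\Theta^4\rceil$. Consider the compact convex set $\mathcal C$ of symmetric matrices $\Delta$ with zero diagonal and
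$$\|\Delta\|\le\Theta^{-2},\qquad\|\Delta\|_F\le\Theta^{-2}\|f\|_F .$$
For each $\Delta\in\mathcal C$ we build a law whose normalized correlations are close to $\tilde f=f+\Delta$. We then choose $\Delta$ to make them exactly $f$.

### B.1 The trial law

Fix an assignment of the spins to $R$ ordered classes. Let $T$ be the triangular part of $\tilde f$, defined as in Appendix A.1. Then $\|T\|=\tilde O(1)$, and all entries of $T$ lie in $\mathcal I=[-1+\gamma/2,\,2\Theta]$.

Take independent uniform variables $\omega_i\in[0,1]$, and put
$$n_i^0=\mathbf 1\{\omega_i\le\rho_i\},\qquad\phi_i=\sum_jT_{ij}(n_j^0-\rho_j).$$
Let $\phi_i+e_i$ be $\phi_i$ clipped to the $\gamma/4$-neighbourhood of $\mathcal I$. Define
$$X_i=\phi_i+e_i-\mathbb Ee_i,\qquad n_i=\mathbf 1\{\omega_i\le\rho_i(1+X_i)\}.$$

We need one estimate on $\phi_i$. Suppose that $w(0)=w'(0)=0$, $|w''(0)|\le C$, and $w''$ is $C$-Lipschitz. Then
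$$\mathbb Ew(\phi_i)=\sum_j\rho_jw(T_{ij})+\tilde O(\rho^{3/2})|T_i|^2. \tag{18}$$
Indeed, for independent $x$ and $y$ with $\mathbb Ey=0$, Taylor's formula in $y$ gives
$$\big|\mathbb E[w(x+y)-w(x)-w(y)]\big|\le C\,\mathbb E|x|\,\mathbb Ey^2.$$
Add the terms $y=T_{ij}(n_j^0-\rho_j)$ one at a time. Each partial sum has $\mathbb E|x|\le\sqrt\rho\,|T_i|$, and $\mathbb Ew(y)=\rho_jw(T_{ij})+\tilde O(\rho^2)T_{ij}^2$. This proves (18).

Apply (18) to $w(x)=\mathrm{dist}(x,\mathcal I)^3$, which vanishes on all $T_{ij}$. We get
$$\Pr(e_i\ne0)+\mathbb E|e_i|+\mathbb Ee_i^2\le\tilde O(\rho^{3/2})|T_i|^2. \tag{19}$$
In particular $\gamma/8\le1+X_i\le3\Theta$ for small $\rho$. Since $X_i$ has mean zero and depends only on earlier classes, $\mathbb En_i=\rho_i$ exactly.

### B.2 Its correlations

Put $d=n-n^0$. We claim that
$$\|\mathrm{Cov}\,e\|=\tilde O(\rho^{3/2}),\qquad\|\mathrm{Cov}\,X\|=\tilde O(\rho),\qquad\|\mathrm{Cov}\,d\|=\tilde O(\rho^{3/2}). \tag{20}$$

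Each $e_i$ is a difference of two convex functions of $\phi_i$, one for each clipping endpoint. Splitting also by the sign of $a_i$ writes $\sum_ia_ie_i$ as a signed sum of four convex functions $G$ of $n^0$. The Efron–Stein inequality [20, Theorem 3.1] and convexity give
$$\mathrm{Var}\,G\le\mathbb E|\nabla G|^2\le\|T\|^2\sum_ia_i^2\Pr(e_i\ne0),$$
where $\nabla G$ is a subgradient. With (19), this proves the first bound in (20). The second follows because $\|\mathrm{Cov}\,\phi\|\le\rho\|T\|^2$.

For the third, the variables $d_i-\rho_iX_i$ are martingale differences when the spins are listed class by class. Their variances are at most $\rho_i\mathbb E|X_i|=\tilde O(\rho^{3/2})$, and the third bound follows from the second.

We also have $\mathrm{Tr}\,\mathrm{Cov}\,X\le\rho\|T\|_F^2$, since clipping does not increase variance. By (19), $\mathrm{Tr}\,\mathrm{Cov}\,e\le\tilde O(\rho^{3/2})\|T\|_F^2$.

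If the class of $j$ precedes that of $i$, then
$$\mathrm{Cov}(n_i,n_j)=\rho_i\big[T_{ij}\rho_j(1-\rho_j)+\mathrm{Cov}(e_i,n^0_j)+\mathrm{Cov}(X_i,d_j)\big].$$
For distinct spins in the same class, $\mathrm{Cov}(n_i,n_j)=\rho_i\rho_j\mathrm{Cov}(X_i,X_j)$.

The cross-covariance of any two random vectors satisfies
$$\|\mathrm{Cov}(x,y)\|^2\le\|\mathrm{Cov}\,x\|\,\|\mathrm{Cov}\,y\|,\qquad\|\mathrm{Cov}(x,y)\|_F^2\le(\mathrm{Tr}\,\mathrm{Cov}\,x)\,\|\mathrm{Cov}\,y\|.$$
Restricting a matrix to either kind of pair costs a factor at most $R$ in operator norm, and nothing in Frobenius norm. The matrix with off-diagonal entries $\mathrm{Cov}(n_i,n_j)/(\rho_i\rho_j)$ and zero diagonal is therefore $T+T^{\mathsf T}+E$, where
$$\|E\|=\tilde O(\rho^{1/4}),\qquad\|E\|_F\le\tilde O(\rho^{1/4})\|\tilde f\|_F. \tag{21}$$

Now mix these laws over a uniformly random assignment to classes. The means remain $\rho_i$. The normalized correlations become $(1-1/R)\tilde f+\bar E$, where $\bar E$ obeys (21) and depends continuously on $\Delta$.

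For small $\rho$, the map $\Delta\mapsto\tilde f/R-\bar E$ sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point. At that point the normalized correlations are exactly $f$.

### B.3 Its entropy

For a fixed assignment, use the chain rule and condition $n_i$ on all earlier $\omega_j$. Conditioning lowers entropy, so the relative entropy with respect to $P$ is at most
$$\sum_i\mathbb E\big[\rho_i\Phi(X_i)+2\rho_i^2X_i^2\big].$$
Let $w$ agree with $\Phi$ on $[-1+\gamma/8,\infty)$, continued to the left with constant second derivative. Clipping moves $\phi_i$ towards zero and so decreases $w$. By (19), the shift $\mathbb Ee_i$ changes $w$ by $\tilde O(\rho^{3/2})|T_i|^2$. Applying (18), the relative entropy is at most
$$\sum_{i<j}\rho_i\rho_j\Phi(\tilde f_{ij})+\tilde O(\rho^{5/2})\|\tilde f\|_F^2 .$$
By convexity the same bound holds for the mixture.

On $\mathcal I$ we have $|\Phi'(x)|\le C|x|$. Replacing $\tilde f$ by $f$ therefore changes the sum by $O(\Theta^{-2}\rho^2\|f\|_F^2)$. Since $\rho^2\|f\|_F^2\le C\Theta I_2$, equation (2) gives $I\le(1+o(1))I_2$.

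Finally, the construction also applies to $(1+t)f$ for a small $t>0$. Mixing that law with $P$ gives a law of full support with the original data. The maximum-entropy law therefore has finite couplings. ∎

## Appendix C. Stability and individual couplings

Write the Ising weight of the configuration with occupied set $U$ as
$$p(U)=e^{4J(U)}\prod_{i\in U}z_i .$$

**Proof of C1.** Since $B\ge0$, the hypothesis implies $\rho\le N^{-C_0}$. We look for a solution of the form
$$z_i=\rho_ie^{x_i},\qquad4J_{ij}=\ln g_{ij}+y_{ij},\qquad|x_i|,|y_{ij}|\le1/N.$$
In this box, the sets of size $k\ge3$ containing $i$ and $j$ have total weight at most $a_k\,p(\{i,j\})$, where
$$a_k=(CN\rho)^{k-2}\exp\min(\kappa k^2/2,\ Bk)$$
and $C$ depends only on $\kappa$. We bound $a_k$ in three ranges.

- For $k=3$, $a_3=O(N\rho)$.
- For $4\le k\le\ell/(4\kappa)$, we have $\kappa k^2/2\le\ell(k-3)/2$. Hence $a_k\le CN\rho\,(CN\rho^{1/2})^{k-3}$.
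- For $k>\ell/(4\kappa)$, we have $3\ell\le12\kappa k$. Hence $a_k\le\rho\,(Ce^{12\kappa}N^{1-C_0})^k$.

For large $C_0$ the last two bounds are geometric with ratio at most $\frac12$, so $\sum_{k\ge3}a_k=O(N\rho)$. It follows that the partition function is $1+O(N\rho)$, and
$$\langle n_i\rangle=z_i(1+O(N\rho)),\qquad\langle n_in_j\rangle=z_iz_je^{4J_{ij}}(1+O(N\rho)).$$
After taking logarithms, the moment equations read $(x,y)=G(x,y)$. The map $G$ is continuous, and all its components are $O(N\rho)$, hence at most $1/N$. Brouwer's theorem gives a solution with $y_{ij}=O(N\rho)$. The moments determine the couplings uniquely, so this solution is $J^*$. ∎

**Proof of C2.** The empty configuration has probability at least $1-N\rho\ge\frac12$. The configuration $\{i\}$ has probability at least $\rho_i(1-N\rho e^\kappa)\ge\rho_i/2$. Thus $z_i\ge\rho/(2A)$.

Every nonempty configuration has probability at most $\rho$, so $p(U)\le2\rho\le1$. Taking logarithms gives $4J^*(U)\le(\ell+\ln2A)|U|$. ∎
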